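# LOCALIZATION IN THE THREE-DIMENSIONAL MINISUM LOCATION PROBLEM UNDER THE WEIGHTED *A*-DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract** Kon and Kushimoto showed that all optimal solutions of a planar minisum location problem under the $A$-distance lie in the smallest $A$-oriented polygon around the demand points. We determine how far this extends to three-dimensional space, with $m$ non-redundant orientations and the smallest enclosing polytope bounded by planes parallel to pairs of orientations. The theorem survives exactly when all orientations but one are coplanar. Otherwise, if the polytope contains even one optimal solution for every choice of demand points and weights, then $m\le16$. This bound is sharp when travel costs may depend on the orientation: the rhombic triacontahedron attains it. For equal costs, the largest such $m$ lies between 10 and 15.

## 1. Introduction

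A minisum location problem asks for a point whose weighted sum of distances to given demand points is least. A localization theorem confines the search for this point to a simple set that does not depend on the weights.

Under the $A$-distance of Widmayer, Wu and Wong [13], travel is restricted to finitely many orientations. Kon and Kushimoto [7, Theorem 4] proved that, in the plane, all optimal solutions lie in the smallest convex polygon $P$ with $A$-oriented sides that contains the demand points. Their Edge Tracing Algorithm searches only in $P$. If each orientation has its own travel cost, one obtains the block norms of Ward and Wendell [11].

For any planar norm, some optimal solution lies in the convex hull of the demand points [12]. In dimension three or more, only inner product norms have this property [1,4,10]. This fact is closely tied to the Blaschke–Kakutani theorem [6], by which a three-dimensional norm is Euclidean if every plane is the range of a projection of norm one.

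These results do not decide whether the theorem on $P$ holds in space. The set $P$ is in general larger than the convex hull, and it involves only finitely many planes, selected by the norm itself. A generic three-dimensional norm has no projection of norm one onto any plane [2], whereas a polytopal norm with at most ten vertices always has one [5]. We know of no earlier bound for polytopes that have such a projection onto every plane spanned by two vertices.

We prove that such a polytope is a bipyramid or has at most 32 vertices, and that 32 is attained. This gives the exact limit on the number of orientations for localization in $P$.

Section 2 contains definitions and two known incidence inequalities. Section 3 characterizes localization and proves the bound. Section 4 gives examples, including the extremal one, and Section 5 states what remains open.

## 2. The Weighted A-Metric in Space

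Let $A=\{a_1,\dots,a_m\}$ be pairwise nonparallel vectors spanning $\mathbf R^3$, and let $B=\operatorname{conv}\{\pm a_1,\dots,\pm a_m\}$. We assume that every $a_j$ is a vertex of $B$, since any other $a_j$ is redundant.

**Definition 1 (The Weighted A-Distance)** *The weighted $A$-distance between $x$ and $y$ is $\|x-y\|$, where*
$$\|x\|=\min\Big\{\sum_j|\lambda_j| : x=\sum_j\lambda_ja_j\Big\}$$
*is the norm with unit ball $B$. We speak of equal costs if every $a_j$ has Euclidean length one.*

Equal costs give the ordinary $A$-distance. We call $B$ a *bipyramid* if all the $a_j$ but one lie in a plane through the origin. A plane spanned by two of the $a_j$ is an *$A$-plane*, and its translates are *$A$-oriented*.

**Definition 2 (Axis)** *Let $H$ be a plane through the origin. A direction $v\notin H$ is an axis of $H$ if the projection onto $H$ along $v$ maps $B$ into $B$.*

A plane *cuts* an edge or a facet of $B$ if that face has vertices strictly on both sides of the plane.

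**Lemma 1** *Let $v$ be an axis of $H$. If $H$ cuts a facet $f$, then $v$ is parallel to $f$, and the lines parallel to $v$ through the ends of the chord $H\cap f$ support $f$. Every edge cut by $H$ is parallel to $v$. In particular, $H$ does not cut two edges with a common vertex.*

**Proof** Let $\pi$ be the projection, and take $x\in H$ in the relative interior of $f$. Let $\psi$ be a functional of norm one on $H$ with $\psi(x)=1$. Then $\psi\circ\pi$ supports $B$ at $x$, so it defines $f$, and it vanishes at $v$. Hence $v$ is parallel to $f$ and $\pi(f)\subset H\cap f$, which gives the supporting lines. If $H$ cuts an edge, then $v$ is parallel to both facets containing that edge. □

We also regard $A$ as a set of $m$ points in the real projective plane. The $A$-planes become the *$A$-lines*, that is, the lines through two or more points of $A$. The boundary of $B$ becomes a subdivision of the projective plane into convex polygons with vertex set $A$. In this picture, opposite faces of $B$ are counted once.

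Let $N$ be the number of $A$-lines, and let $J$ be the number of incidences between them and the points of $A$. The first inequality below is Langer's. The second follows from it and from Melchior's inequality $3N\ge J+3$.

**Theorem 1 ([8,9]; see [3, Theorem 1.1 and (7)])** *If at most $2m/3$ points of $A$ are collinear, then*
$$J\ge\frac{m(m+3)}3,\qquad N\ge\frac{m(m+3)}9+1. \tag{2.1}$$

## 3. The Minisum Location Problem

An instance consists of demand points $y_1,\dots,y_n\in\mathbf R^3$ and positive weights $w_1,\dots,w_n$. Let $S^*$ be the set of minimizers of
$$F(x)=\sum_{i=1}^n w_i\|x-y_i\|.$$
Let $P$ be the intersection of all closed half-spaces that contain the demand points and have $A$-oriented boundary. We call $A$ *localizing* if $S^*\cap P\ne\emptyset$ for every instance.

The first half of the next proof uses the link between location and projections that underlies the characterizations of inner product norms cited above.

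**Theorem 2** *$A$ is localizing if and only if every $A$-plane has an axis.*

**Proof** Let $A$ be localizing, let $H$ be an $A$-plane, and fix $e\notin H$. Let $u_i$ be the midpoints of the sides of $B\cap H$, and let $\psi_i$ be the functionals on $H$ that equal one on these sides. The values at $e$ of the norm-one extensions of $\psi_i$ fill an interval $[l_i,r_i]$. For $-\psi_i$ the interval is $[-r_i,-l_i]$.

Suppose that $w_i\ge0$, not all zero, satisfy $\sum w_i\psi_i=0$. Take the demand points $-u_i$ with weights $w_i$, omitting zero weights. Then $P\subset H$, and the origin minimizes $F$ on $H$, so the origin is optimal. The derivative of $F$ there in direction $e$ is $\sum w_ir_i$, which is therefore nonnegative.

By Farkas' lemma, some $z\in H$ satisfies $\psi_i(z)\le r_i$ for all $i$. By symmetry, $\psi_i(z)\in[l_i,r_i]$. Thus every $\psi_i$ has a norm-one extension that vanishes at $v=e-z$. This extension is $\psi_i\circ\pi$, where $\pi$ projects onto $H$ along $v$. Hence $v$ is an axis.

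Conversely, let every $A$-plane have an axis. Say that $x'$ *dominates* $x$ if $\|x'-y\|\le\|x-y\|$ for all $y\in P$. Choose a point of $S^*$ minimizing $\int_P\|x-y\|\,dy$, with the integral taken in the affine hull of $P$. Let $K$ be the set of points that dominate it. Then $K\subset S^*$ is convex, and all points of $K$ have the same distance to any given $y\in P$.

Take $x$ in the relative interior of $K$, let $V$ be the span of $K-x$, and suppose that $x\notin P$. Every facet functional of $B$ that attains the norm at a point of $x-P$ vanishes on $V$. This remains true in a neighborhood of the compact set $x-P$. In that neighborhood, the norm therefore equals the quotient norm of $\mathbf R^3/V$. Denoting images in the quotient by bars, we get $\bar x\notin\bar P$.

Some closed half-space of the quotient contains $\bar P$, omits $\bar x$, and admits a nonexpansive affine projection onto its boundary. For $V=\{0\}$ this is the hypothesis. Otherwise the boundary has dimension at most one, and the Hahn–Banach theorem applies. The map that fixes the half-space and projects its complement is nonexpansive. It sends $\bar x$ to a point $\bar z\ne\bar x$ that is no farther from any point of $\bar P$. Hence $x+\varepsilon(z-x)$ dominates $x$ for small $\varepsilon>0$, and so belongs to $K$. This contradicts $z-x\notin V$. □

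**Theorem 3** *$S^*\subset P$ holds for every instance if and only if $B$ is a bipyramid.*

**Proof** For a bipyramid, $F$ is the sum of a planar and a one-dimensional minisum objective, and $P$ is the product of the corresponding polygon and interval. The one-dimensional minimizers lie in the interval.

The planar assertion is [7, Theorem 4], whose proof adapts to unequal costs as follows. Let $g$ be a nonzero functional on the plane with $g(a_j)=0$. Choose $v$ with $g(v)>0$, parallel to a line that touches the unit polygon only at $a_j$. The functionals defining the sides in $\{g\ge0\}$ are positive at $v$. So if $g(x)>\max_i g(y_i)$, a small step along $-v$ decreases all distances.

Conversely, assume that $S^*\subset P$ always holds. Suppose an $A$-plane $H$ contains a point $u$ in the relative interior of a facet. For the demand points $\pm u$ with equal weights, $S^*$ contains a neighborhood of the origin, whereas $P\subset H$. This is impossible, so every $A$-plane meets $\partial B$ in a union of edges. Consequently, any two $A$-lines meet in a point of $A$.

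By the Sylvester–Gallai theorem, some $A$-line contains exactly two points $a,b$ of $A$. Every $A$-line then passes through $a$ or $b$. The case $m=3$ is trivial. Otherwise take two further points $c,d$, collinear with $a$, say. If a point $e\in A\setminus\{b\}$ were off their line, both $ec$ and $ed$ would pass through $b$, which is impossible. So all points but $b$ are collinear. □

We now bound $m$. In Lemmas 2 to 5, we assume that every $A$-plane has an axis.

We say that a direction $v$ *carries a zone* if it is an axis of at least two planes. By Lemma 1, this is so whenever two $A$-lines cut edges parallel to $v$. The $A$-lines with axis $v$ are called the *rim lines* of the zone.

To describe a zone, take coordinates $(x,t)\in\mathbf R^2\times\mathbf R$ with $v=(0,1)$. Let $D$ be the projection of $B$ to $\mathbf R^2$. For each vertex $d_i$ of $D$, let $e_i$ be the face of $B$ over $d_i$, and let $(d_i,t_i)$ be its top point. The planes with axis $v$ are the graphs of the linear functions in
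$$\Sigma=\{\lambda:\lambda(d_i)\le t_i\text{ for all }i\}.$$
Such a plane meets $B$ in the graph over $D$. Therefore any vertex of $B$ on it lies in some $e_i$.

After a shear, $\lambda=0$ is in the relative interior of $\Sigma$. Since $\Sigma$ is not a point, there are two cases.

* All $t_i$ are positive. We call the zone *closed*.
* Exactly one opposite pair of the $t_i$ vanishes. The corresponding faces $e_i$ are vertices $\pm a$, and we call the zone *pinched at $a$*.

We use the affine chart $(x,t)\mapsto x/t$ with origin $o$. Number the points $p_i=d_i/t_i$ with $t_i>0$ cyclically as $p_1,\dots,p_{2s}$. They belong to $A$. We call them *ends*, and we call the $s$ segments $[p_i,p_{i+s}]$ *spokes*. The spokes lie on distinct lines and have $o$ as an interior point. The edge $e_i$ is the part of the projective line $p_ip_{i+s}$ outside the open spoke. Let $Q$ be the convex hull of the ends. The construction gives three facts.

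**(Z1)** An $A$-line that misses a spoke is a rim line, because it cuts some $e_i$.

**(Z2)** The rim lines of a closed zone are the lines of the sides of $Q$. Those of a pinched zone are the two parallel supporting lines of $Q$ through the point $a$ at infinity. The only points of $A$ on rim lines are ends and $a$. Thus a point of $A$ lies on at most two rim lines. In a closed zone, a point of $A$ on two rim lines is a vertex of $Q$.

**(Z3)** The *zone facets*, those over the sides of $D$, cover the line at infinity. A closed zone has $s$ of them. A pinched zone has $s+1$, two of which contain $a$. Every $A$-line is a rim line, contains a spoke, passes through $a$, or cuts a zone facet.

**Lemma 2** *In every zone, $s\le5$, and at most six points of $A$ lie on rim lines. Moreover:*

*(i) A pinched zone has $s\le3$.*

*(ii) If $s=4$, then $Q$ has at most five sides.*

*(iii) If $s=5$, the ends form a pentagram. With a suitable numbering, the vertices of $Q$ are the $p_i$ with $i$ odd, and for these $i$ the points $p_{i-2},p_{i-1},p_{i+1},p_{i+2}$ lie on a line in this order.*

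**Proof** Let $s\ge4$, and let $p_i$ be a vertex of $Q$. The convex hull $Q'$ of the other ends has $o$ in its interior. The ray $op_i$ leaves $Q'$ through the interior of a side, whose line $\ell$ strictly separates $o$ from $p_i$.

By (Z1) and (Z2), $\ell$ meets all spokes. So it meets $s$ consecutive rays $op_j$, where $i-\alpha\le j\le i+\beta$, $\alpha,\beta\ge1$ and $\alpha+\beta=s-1$. Since $\ell$ supports $Q'$, it contains all these $p_j$ except $p_i$.

Suppose that $\alpha\ge2$. Then $p_{i-1}$ is interior to the triangle $op_{i-2}p_i$. The line $p_{i-2}p_i$ therefore misses the spoke of $p_{i-1}$, so it supports $Q$. If $\alpha\ge3$, this line would separate $p_{i-3}$ from $p_{i-1}$. Hence $\alpha\le2$. Likewise $\beta\le2$, and so $s\le5$.

For $s=4$, every vertex of $Q$ is next, in the numbering, to an end interior to $Q$. If $Q$ has $h$ vertices, at least $h/2$ ends are interior. Thus $h\le5$, and at least two ends are interior.

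For $s=5$, we have $\alpha=\beta=2$ at every vertex $p_i$. So $p_{i\pm1}$ are interior to $Q$, and $p_{i\pm2}$ are on its boundary. The next vertex is therefore $p_{i+2}$ or $p_{i+4}$. Suppose it is $p_{i+4}$. The line $p_ip_{i+3}$ does not support $Q$, so it meets the spoke of $p_{i+1}$. This puts $p_{i+1}$ in the triangle $p_ip_{i+3}p_{i+4}$, strictly closer than $p_{i+3}$ to the line $p_ip_{i+4}$. The symmetric argument gives the opposite inequality. This contradiction proves (iii).

In a pinched zone with $s\ge2$, at least two sides of $Q$ are not on rim lines. By (Z1), each contains $s$ ends. So at most one end is interior to $Q$, which excludes $s\ge4$. For $s=3$, the middle ends of those two sides lie on no rim line, leaving at most four ends and $a$ on rim lines. In all remaining cases, the bound of six is now immediate. □

**Lemma 3** *If a facet has five or more vertices, then $m\le15$.*

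**Proof** We work in the plane of this facet $f$, completed projectively. Let its vertices be $u_0,\dots,u_{k-1}$, with exterior angles $\theta_i$. The other points of $A$ lie outside $f$. Lemma 1, applied to the diagonal $u_{i-1}u_{i+1}$, gives
$$\theta_{i-1}+\theta_i+\theta_{i+1}\ge\pi. \tag{3.1}$$
In case of equality, the sides $u_{i-2}u_{i-1}$ and $u_{i+1}u_{i+2}$ are parallel, and their direction is the axis of the diagonal. Summing (3.1) gives $k\le6$.

Case 1. Let $k=6$. Then (3.1) is always an equality. Each of the three side directions is the axis of two short diagonals, so it carries a zone. Its rim lines contain four vertices of $f$, and hence at most two points of $A\setminus f$.

Let $r\in A\setminus f$ lie on none of these rim lines. Each line $ru_i$ then supports $f$ or is a long diagonal. There are two supporting lines through $r$, and at most one long diagonal. So $r$ is the intersection of the lines of two opposite sides. Therefore $m\le6+3\cdot2+3=15$.

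Case 2. Let $k=5$. Let $T$ consist of the ten points where the line of a side meets the line of a side or diagonal disjoint from it. For $r\in A\setminus f$, order the lines $ru_i$ between the two supporting lines through $r$.

A supporting line contains either a side or a single vertex, say $u_0$. In the second event, the next line is the diagonal $u_4u_1$ or, up to symmetry, it passes through $u_1$ and cuts the side $u_4u_0$. Call $r$ *exceptional* if this last alternative occurs at either supporting line. If $r$ is not exceptional, then $r\in T$.

Let $r$ be exceptional as described. Lemma 1 gives $\theta_0+\theta_1\ge\pi$, and (3.1) forces equality. So $u_4u_0$ and $u_1u_2$ have a common direction $v$, which is the axis of both $ru_1$ and $u_2u_4$. The rim lines of $v$ contain $u_1,u_2,u_4$, and hence at most three points of $A\setminus f$.

Any of the three points of $T$ on the line $u_0u_1$ that belongs to $A$ is among these. Indeed, one of them lies on $u_2u_4$. The one on $u_3u_4$ is joined to $u_2$ by a line cutting $u_4u_0$, and the third is symmetric to it.

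Suppose that $j$ directions arise from exceptional points. Each determines a side whose two exterior angles sum to $\pi$. Any two such sides are adjacent, since all five angles sum to $2\pi$. So the corresponding triples in $T$ are disjoint, and $m\le5+(10-3j)+3j=15$. □

**Lemma 4** *If two $A$-lines cut an edge $e$ of a quadrilateral facet $f$, then the opposite edge of $f$ is parallel to $e$.*

**Proof** The direction of $e$ carries a zone, and $f$ is one of its facets. If the conclusion fails, the zone is pinched at a vertex $a$ of $f$. Let the vertices of $f$ be $p,r,a,p'$ in cyclic order, with $e=pp'$. Reversing the direction if necessary, let $p$ be the top of $e$. Then $r$ lies over an interior point of a side of $D$, above the segment $ap$. In the plane of $f$, it follows that $p'$ is farther than $p$ from the line $ra$.

Choose linear coordinates in the chart such that
$$p=(0,1),\qquad p'=(0,-c),\qquad r=(\rho,\eta),\qquad c,\rho>0,\quad 0<\eta<1,$$
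and the edge $ra$ is the horizontal ray to the right of $r$. No end lies in the open first quadrant, since $a$ and $e$ lie over adjacent vertices of $D$.

The two rim lines are horizontal, and both miss the spoke $[p,p']$. So there is an end $q=(-\xi,\zeta)$ with $\xi>0$ and $\zeta>1$. Let $q'=\kappa(\xi,-\zeta)$ be the other end of its spoke. The horizontal $A$-line through $p'$ is not a rim line, so (Z1) gives $\kappa\zeta\ge c$.

The line $qp$ cannot cut the edge $ra$, since Lemma 1 would then make $p$ a farthest vertex of $f$ from the line $ra$. Hence
$$\xi(1-\eta)\le\rho(\zeta-1). \tag{3.2}$$
Now consider the $A$-line $q'r$, which is not horizontal. Between $q'$ and $r$ its first coordinate is positive. Beyond $q'$ its height is less than $-c$. Beyond $r$ it reaches the vertical axis only if $\kappa\xi>\rho$, and then, by (3.2), at height
$$\eta+\frac{\rho(\eta+\kappa\zeta)}{\kappa\xi-\rho}>\eta+\frac{\rho\zeta}{\xi}>1.$$
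So it misses the spoke $[p,p']$, contrary to (Z1). □

Lemma 4 and (Z2) give a fourth fact.

**(Z4)** Two opposite edges of a quadrilateral facet are cut by at most two $A$-lines in total, unless they are parallel and their direction carries a closed zone. In that case they are cut only by rim lines of that zone.

**Lemma 5** *If $m\ge16$ and $B$ is not a bipyramid, then at most $2m/3$ points of $A$ are collinear.*

**Proof** Suppose that an $A$-plane $H$ contains $k$ of the $a_j$ and omits $l\ge2$ of them, where $k>2l$. Take $H$ as the line at infinity. Each of the $2k$ vertices of $B$ in $H$ has a neighbor above $H$. The joining edge appears as a ray from one of the $l$ finite points of $A$.

Let $q,q'$ be two finite points of $A$. None of the rays from $q$ contains $q'$. Order the rays from $q$ that lie strictly on one side of the line $qq'$ by their angle with $q-q'$. The $A$-line through $q'$ parallel to the first ray cuts all the others. By Lemma 1, there are thus at most two rays on each side, and at most five in all. Hence $2k\le5l$, and $m\ge16$ gives $l\ge5$.

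Since $2k>4l$, some $q$ has exactly five rays $R_1,\dots,R_5$, in cyclic order. Every other finite point of $A$ then lies on a ray $R_i^-$ opposite to some $R_i$, and this $R_i^-$ lies strictly between $R_{i+2}$ and $R_{i+3}$. A segment joining points of $A$ on $R_i^-$ and $R_{i+2}^-$ would cut both $R_{i+3}$ and $R_{i+4}$. So we may assume that the other $l-1\ge4$ points lie on $R_1^-\cup R_2^-$.

For each such point on $R_1^-$, the line through it parallel to $R_5$ cuts $R_4$. These lines share a point of $A$ at infinity, so by (Z2) there are at most two of them. The same reasoning applies to $R_2^-$. Thus each of the two rays contains exactly two points.

The four lines joining one pair to the other all cut $R_4$. By (Z2), they are rim lines of a closed zone whose polygon $Q$ is a quadrilateral with these four points as vertices. But the two parallels to $R_5$ are also rim lines of this zone, and they meet in a fifth point of $A$. This contradicts (Z2). □

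**Theorem 4** *If $A$ is localizing and $B$ is not a bipyramid, then $m\le16$. If in addition the costs are equal, then $m\le15$.*

**Proof** Assume that $m\ge16$. By Theorem 2, the preceding lemmas apply. All facets are triangles or quadrilaterals, and (2.1) holds. In particular, $N\ge35$, and $N\ge39$ if $m\ge17$.

Case 1. Suppose there is no zone. Then each edge is cut by at most one $A$-line. If there are $\Phi_3$ triangles and $\Phi_4$ quadrilaterals, Euler's formula gives $\Phi_3+2\Phi_4=2(m-1)$.

There are $2J$ ways to leave a point of $A$ along an $A$-line. Of these, $3\Phi_3+4\Phi_4$ follow an edge, and $4\Phi_4$ follow a diagonal of a facet. The rest cross a facet to an interior point of one of its edges, and there are at most $3\Phi_3+4\Phi_4$ of them. Thus $J\le6(m-1)$, contrary to (2.1).

Case 2. Suppose there is a zone pinched at $a$, but no closed zone. We claim that each of its facets is cut by at most four $A$-lines that avoid $a$. Such lines cut no $e_i$.

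* In a triangle, they cut one of the other two edges, and each edge is cut by at most two $A$-lines.
* In a quadrilateral not containing $a$, there are two diagonals and, by (Z4), at most two further lines.
* In a quadrilateral containing $a$, there is one diagonal avoiding $a$. At most one line cuts the edge opposite to $e_i$, by Lemma 4, and at most two cut the remaining pair of edges.

At most $m-1$ $A$-lines pass through $a$. By (Z3) and Lemma 2,
$$N\le(m-1)+s+4(s+1)\le m+18,$$
contrary to (2.1) for $m\ge16$.

Case 3. Suppose there is a closed zone, with $h$ rim lines. Its facets $f_i$, indexed modulo $s$, are quadrilaterals. Besides $e_i$ and $e_{i+1}$, the facet $f_i$ has the edges $[p_i,p_{i+1}]$ and $[p_{i+s},p_{i+s+1}]$. Let $c_i$ be the number of $A$-lines that cut at least one of these last two edges. Counting rim lines, spokes and diagonals, we obtain from (Z3)
$$N\le h+3s+\sum_{i=1}^s c_i. \tag{3.3}$$
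By Lemma 2 and (Z4), $h\le6$ and $c_i\le6$. So $s\le3$ would give $N\le33$. Every closed zone therefore has $s\in\{4,5\}$, and consequently $h\le5$ and $c_i\le5$.

Suppose the costs are equal. The edges $e_i$ of a closed zone are parallel chords of the unit sphere, so one plane through the origin bisects them all. We may take this plane as $t=0$, which makes $Q$ centrally symmetric. Thus every closed zone has $h=4$, and so $s=4$ by Lemma 2(iii). Now (3.3) gives $N\le4+12+16=32$. This contradiction proves the second assertion.

For the first assertion, suppose that $m\ge17$. If $s=4$, then (3.3) gives $N\le37$, so every closed zone is a pentagram. Call the five vertices of its polygon $Q$ the *tips*. The only points of $A$ on a rim line are two tips.

A line through two nonadjacent tips contains exactly four points of $A$. To see this, consider the line through $p_1,p_2,p_4,p_5$. The segments $[p_1,p_2]$ and $[p_4,p_5]$ are edges, and the arc from $p_5$ to $p_1$ through infinity is a diagonal of $f_5$. A fifth point $r$ would therefore lie between $p_2$ and $p_4$. As $p_6$ lies between $p_4$ and $p_7$, the line $p_6r$ would separate $p_4$ from both $p_2$ and $p_7$. It would miss the spoke $[p_2,p_7]$ without being a rim line, contrary to (Z1).

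Fix one pentagram zone. By (3.3), $\sum c_i\ge19$. By (Z4), at least two of its facets, $f$ and $f'$, belong to further pentagram zones $Z$ and $Z'$. Each of these facets has one diagonal joining two tips of the fixed zone. Let $M$ and $M'$ be the lines of their other diagonals. They are distinct, since they meet the line at infinity inside different facets. Put
$$X=A\setminus\{o,p_1,\dots,p_{10}\}.$$

We claim that every $r\in X$ is a tip of $Z$ or lies on $M$. Say $f=f_1$, and let $r$ not be a tip of $Z$. No $A$-line through $r$ cuts an edge of $f$, since it would be a rim line of one of the two zones. So every line from $r$ to a vertex of $f$ is a diagonal or supports $f$. If all of them support $f$, then $r$ is the intersection of the lines of two opposite edges. These intersections are $o$ and $p_4$, which are not in $X$. Hence $r$ lies on the line of a diagonal. The only points of $A$ on $p_1p_7$ are four ends, so $r\in M$. In the same way, every point of $X$ is a tip of $Z'$ or lies on $M'$.

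It follows that $|X\cap M|\le2$. Indeed, if $M$ contains two tips of $Z'$, then it contains at most four points of $A$, two of which are vertices of $f$. Otherwise $X\cap M$ consists of at most one tip of $Z'$ and the point $M\cap M'$.

Finally, two of the five tips of $Z$ are vertices of $f$. Hence $|X|\le3+2$, and
$$m\le10+1+5=16.$$
This contradicts $m\ge17$. □

## 4. Numerical Examples

We write $\tau=(1+\sqrt5)/2$.

**Theorem 5** *There is a localizing set with $m=16$, and there is one with equal costs and $m=10$. In neither case is $B$ a bipyramid.*

**Proof** We verify the criterion of Theorem 2.

(a) Let $B$ be the rhombic triacontahedron. Its 32 vertices are $(\pm1,\pm1,\pm1)$ and the cyclic permutations of $(0,\pm\tau^{-1},\pm\tau)$, which form a regular dodecahedron, together with the cyclic permutations of $(\pm1,0,\pm\tau)$.

Each of its 15 mirror planes contains four orientations and has its normal as an axis. This accounts for 90 of the 120 pairs of orientations. The other 30 pairs correspond to the face diagonals of the dodecahedron. By symmetry, it suffices to treat the plane $H=\{x^1=x^2\}$ spanned by $(1,1,\pm1)$.

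The projection onto $H$ along $(\tau,-1,0)$ sends $x$ to $(u,u,x^3)$, where $u=(x^1+\tau x^2)/\tau^2$. On the vertices of $B$ we find:

| $\lvert x^3\rvert$ | $0$ | $\tau^{-1}$ | $1$ | $\tau$ |
|---|---|---|---|---|
| largest $\lvert u\rvert$ | $2\tau^{-1}$ | $\tau^{-1}$ | $1$ | $\tau^{-2}$ |

In the coordinates $(u,x^3)$, the section $B\cap H$ contains $(\pm2\tau^{-1},0)$, $(\pm1,\pm1)$ and $(\pm\tau^{-2},\pm\tau)$. Up to signs, the first point lies between $(\tau,1,0)$ and $(\tau^{-1},\tau,0)$, and the last lies between $(1,0,\tau)$ and $(0,\tau^{-1},\tau)$. So every vertex is projected into $B$.

(b) Let $u_0,\dots,u_4$, indexed modulo 5, be unit vectors forming a horizontal regular pentagon of side one. Let $A$ consist of the ten unit vectors $u_k$ and $u_{k+1}-u_k$.

The horizontal $A$-plane has a vertical axis, because the circumradius $0.850\ldots$ of the pentagon is less than the inradius $0.951\ldots$ of the horizontal decagon. Up to rotation, the other $A$-planes are $H_k=\operatorname{span}\{b,u_k\}$ for $k=0,1,2$, where $b=u_2-u_3$.

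Let $y$ be the Euclidean coordinate along $b$. Whenever $g_1-g_2=\tau(g_0-g_1)$, there is a linear functional $g$ with $g(u_{\pm j})=g_j$ for $j=0,1,2$. If $g_k=1$, then $(y,g)$ are coordinates on $H_k$. Consider the projection onto $H_k$ that preserves $y$ and $g$. Up to signs of coordinates, it maps $A$ to the points
$$(1,0),\quad(0,g_0),\quad(\tfrac\tau2,g_1),\quad(\tfrac12,g_2),\quad(\tfrac\tau2,g_0-g_1),\quad(\tfrac1{2\tau},g_1-g_2). \tag{4.1}$$
We make the following choices.

| $k$ | $(g_0,g_1,g_2)$ | points of $B\cap H_k$ |
|---|---|---|
| 0 | $(1,\frac12,-\frac1{2\tau})$ | $(\pm1,0),\ (0,\pm1),\ (\pm\frac\tau2,\pm\frac12)$ |
| 1 | $(1,1,1)$ | $(\pm1,0),\ (\pm\frac\tau2,\pm1)$ |
| 2 | $(0,\tau^{-2},1)$ | $(\pm1,0),\ (\pm\frac12,\pm1)$ |

The listed points are vertices of $B$, except for $(\frac\tau2,\frac12)$ and its reflections. That point lies on the segment between $u_1$ and $u_0-u_{-1}$, which both have these coordinates and are on opposite sides of $H_0$. Since $\tau+\tau^{-2}=2$, in each row the points (4.1) lie in the convex hull of the listed points. □

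Localization can also fail with fewer orientations. Take equal costs and the 13 orientations that join a point of the cubic grid to its 26 neighbors. Then
$$\|x\|=x_{(1)}+\beta x_{(2)}+\gamma x_{(3)},\qquad\beta=\sqrt2-1,\quad\gamma=\sqrt3-\sqrt2,$$
where $x_{(1)}\ge x_{(2)}\ge x_{(3)}$ are the absolute values of the coordinates. Let
$$y_1=(-3,-1,-2),\qquad y_2=(5,-1,2),\qquad y_3=(-4,2,-1).$$
These points, and hence $P$, lie in the $A$-plane $x^1+x^2=2x^3$ spanned by $(1,1,1)$ and $(1,-1,0)$. With $\delta=(\beta-\gamma)/(2+\beta)>0$, define the weights by
$$w_2-w_1=1-\delta,\qquad w_1+w_2=(\beta+\delta)/\gamma,\qquad w_3=1.$$
Then $w_1\approx0.234$ and $w_2\approx1.194$. Near the origin $F$ is affine, with gradient
$$w_1(1,\gamma,\beta)-w_2(1,-\gamma,\beta)+(1,-\beta,\gamma)=\delta\,(1,1,-2).$$
This vector is nonzero and normal to the plane. So the origin minimizes $F$ on the plane but not in space, and $S^*\cap P=\emptyset$.

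## 5. Conclusion

In three-dimensional space, the inclusion $S^*\subset P$ of Kon and Kushimoto holds for all instances exactly when the unit ball is a bipyramid (Theorem 3). The polytope $P$ always contains at least one optimal solution exactly when every $A$-plane has an axis (Theorem 2). Apart from bipyramids, this allows at most 16 orientations, and 16 is attained (Theorems 4 and 5). So for any other system of 17 or more orientations, a method that searches only in $P$ misses the optimum on some instance.

For equal costs we have not found the exact maximum, which lies between 10 and 15. We also leave open whether the rhombic triacontahedron is the only extremal example up to linear maps, and what the corresponding bounds are in higher dimensions.
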